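\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{When mutual information becomes convex\\along the Fokker-Planck flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the convexity time of mutual information along the Fokker-Planck flow with a smooth potential. This is the first time after which mutual information is convex for every input in a given class. For a log-concave target with log-Sobolev constant $\alpha>0$, and inputs supported on a set of target measure at least $\frac12$, we prove that the convexity time equals the mixing time $\tau$ from that set, up to an error $(\log(1+\alpha\tau)+C)/\alpha$. For every log-concave target and unrestricted inputs, the two times agree up to universal factors. We also consider the information about a message whose conditional input densities are bounded relative to the target. For log-concave targets and suitable fixed bounds, its convexity time is of the order of the inverse spectral gap when the bounds are two-sided, and of the order of $1/\alpha$ when there is only an upper bound. None of these constants depends on the dimension. Finally, assuming only that the Hessian of the potential is bounded below, we prove that the last convexity time is finite if and only if the target satisfies a log-Sobolev inequality.
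\end{abstract}

\section{Introduction}

The Fokker-Planck flow transports any initial distribution to a target measure $\nu$. It is also a noisy channel from the initial state $X_0$ to the current state $X_t$~\cite{WJL17}. The mutual information $I(X_0;X_t)$ decreases with time, and it is convex where the loss of information is slowing down. For a log-concave target, relative entropy with respect to $\nu$ is convex at all times~\cite{BGL14}. Mutual information need not be: it can stay almost constant for a long time and then fall.

Wibisono and Jog studied this behavior along the heat flow~\cite{WJ18a} and the Ornstein-Uhlenbeck (OU) flow~\cite{WJ18b}. They proved that mutual information is eventually convex for several classes of inputs, including bounded ones, and they gave nonconvex examples. Their proofs use the explicit Gaussian kernel, and they named the general Fokker-Planck flow as the goal. Zou, Fan, Gao and Wang~\cite{ZFGW25} treated targets $\nu=e^{-V}$ for which $\frac14\|\nabla V\|^2-\frac12\Delta V$ is convex. Under some regularity assumptions, they showed that mutual information stays convex once the density of $X_t$ divided by $\sqrt\nu$ is log-concave. They left open what happens for other inputs, such as bounded ones. Related work gives decay rates for mutual information~\cite{LMW24}, and monotonicity of relative Fisher information along the heat and OU flows under log-concavity assumptions~\cite{Wib25}.

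In this paper we ask what determines the time at which convexity sets in. For a class of inputs, we call the first time after which mutual information is convex for all of them the \emph{convexity time}. We bound it from both sides, and find that three natural classes give the three classical time scales of the flow.

Our first main result is that the convexity time is the mixing time. Suppose that $\nu$ is log-concave with log-Sobolev constant $\alpha>0$, and that $X_0$ ranges over all distributions on a set $S$ with $\nu(S)\ge\frac12$. Then the ratio of the convexity time to the total variation mixing time $\tau$ from $S$ tends to $1$ as $\alpha\tau\to\infty$, uniformly over targets and dimensions. When $S=\R^n$, the two times are comparable for every log-concave target.

Our second main result concerns a message $Z$ that is encoded by \emph{warm starts}, i.e., by inputs with bounded density relative to $\nu$. For log-concave targets, the convexity time of $I(Z;X_t)$ is of order $1/\alpha$ if the densities are at most $4$. It is of the order of the inverse spectral gap if they are also at least a small universal constant. When the Hessian of $V$ is only bounded below, we show that a finite convexity time for warm starts is \emph{equivalent} to the log-Sobolev inequality. Under that inequality we also get an explicit threshold for $I(X_0;X_t)$ with bounded input, which answers the bounded case of the question in~\cite{ZFGW25} for such targets.

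Our upper bounds use no log-concavity of the solution. We keep the second-order term that is discarded in the log-concavity criteria of~\cite{WJ18b,ZFGW25}, and use it to absorb all the errors. Our lower bounds come from the observation that convexity forces the overlap of two solutions to grow at most linearly in time.

\section{Background and problem setup}

\subsection{The Fokker-Planck flow}

Throughout, $\nu=e^{-V}$ is a probability measure on $\R^n$, where $V$ is smooth and
\begin{equation}\label{Eq:Curv}
\nabla^2V\succeq-KI\quad\text{for some }K\ge0.
\end{equation}
If $\nu$ is log-concave we take $K=0$. The Fokker-Planck flow is the evolution of the law of
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t.$$
Its generator is $L=\Delta-\nabla V\cdot\nabla$, and its semigroup $P_t$ is symmetric on $L^2(\nu)$. \emph{From now on all densities are relative to $\nu$.} Thus an initial density $u_0$ evolves to $u_t=P_tu_0$. We write $p_t^x$ for the density of $X_t$ given $X_0=x$. The letters $c,C$ denote positive universal constants, which may change from line to line.

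The spectral gap $\lambda$ and the log-Sobolev constant $\alpha$ are the largest numbers such that
$$\lambda\Var_\nu(\varphi)\le\int\|\nabla\varphi\|^2d\nu,\qquad \alpha\Ent_\nu(\varphi^2)\le2\int\|\nabla\varphi\|^2d\nu$$
for all $\varphi\in H^1(\nu)$, where $\Ent(g)=\E[g\log g]-\E[g]\log\E[g]$. We have $0\le\alpha\le\lambda$, and $\lambda>0$ if $\nu$ is log-concave. The \emph{mixing time} from a Borel set $S\subseteq\R^n$ is
$$\tau(S)=\inf\Big\{t>0:\ \tfrac12\textstyle\int|p_t^x-1|\,d\nu\le\tfrac14\ \text{ for all }x\in S\Big\}.$$

\subsection{Convexity times}

Let $T(S)$ be the infimum of all $T>0$ such that $t\mapsto I(X_0;X_t)$ is finite and convex on $[T,\infty)$ for every $X_0$ with values in $S$.

A \emph{message} is a random variable $Z$ such that $(Z,X_0)$ is independent of the Brownian motion. For $0\le\delta<1<M<\infty$, let $T_{\delta,M}$ be the infimum of all $T>0$ such that $t\mapsto I(Z;X_t)$ is convex on $[T,\infty)$ whenever the conditional densities of $X_0$ given $Z$ take values in $[\delta,M]$. This time is nonincreasing in $\delta$ and nondecreasing in $M$. We set $\inf\emptyset=\infty$ and $1/0=\infty$.

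If $u_t^z$ is the density of $X_t$ given $Z=z$, and $v_t$ is the density of $X_t$, then
\begin{equation}\label{Eq:Avg}
I(Z;X_t)=\E\big[\KL(u_t^Z\,\|\,v_t)\big],\qquad\text{where }\ \KL(u\,\|\,v)=\int u\log\frac uv\,d\nu.
\end{equation}
So for upper bounds it suffices to study the relative entropy between two solutions.

\subsection{Second derivative of relative entropy between two solutions}

Call a probability density \emph{regular} if it is smooth, positive, and constant outside a compact set. The following criterion involves only the first derivatives of the two solutions.

\begin{lemma}\label{Lem:Crit}
Let $u_0,v_0$ be regular and $\sD(t)=\KL(u_t\,\|\,v_t)$. Let $0<\gamma\le\lambda$ and $\varepsilon=\frac1{100(1+K/\gamma)}$. Suppose that at time $t$ the function $\omega=\|\nabla\log u_t\|^2+\|\nabla\log v_t\|^2$ satisfies
\begin{equation}\label{Eq:Form}
\int\omega\psi^2\,d\nu\le\varepsilon^2\int\big(\|\nabla\psi\|^2+\gamma\psi^2\big)\,d\nu\qquad\text{for all }\psi\in H^1(\nu).
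\end{equation}
Then $\sD''(t)\ge\frac\gamma3|\sD'(t)|$.
\end{lemma}

For $R\ge1$, call a probability density $u$ \emph{$R$-moderate} if $\int u^{1+1/R}d\nu\le e$. Mixtures of $R$-moderate densities are $R$-moderate. By Jensen's inequality, an $R$-moderate density has $\KL(u\,\|\,1)\le R$. Hypercontractivity lets us verify~\eqref{Eq:Form} for moderate data.

\begin{lemma}\label{Lem:Burn}
Suppose $\alpha>0$ and let $\kappa=1+K/\alpha$. If $u_0,v_0$ are $R$-moderate, then $\KL(u_t\,\|\,v_t)$ is finite and convex for
$$t\ge\frac1{2\alpha}\log(C\kappa^6R).$$
The same holds for $I(Z;X_t)$ if all the conditional densities of $X_0$ given $Z$ are $R$-moderate.
\end{lemma}

For a log-concave target, even a small overlap with $\nu$ soon makes the transition density moderate. The proof uses concentration of the transition kernel, which is also the basis of Salez's work on cutoff~\cite{Sal25}.

\begin{lemma}\label{Lem:Overlap}
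Suppose $\nu$ is log-concave and $\int\min(p_t^x,1)\,d\nu\ge e^{-\ell}$ for some $\ell\ge1$. Then for every $s>0$, the density $p_{t+s}^x$ is $R$-moderate with $R=192\,\ell\,(1+t/s)$.
\end{lemma}

\section{Convexity time of mutual information}

We now state the main results. All proofs are in the Appendix.

\subsection{Convexity begins at the mixing time}

\begin{theorem}\label{Thm:Mix}
Suppose $\nu$ is log-concave and $\alpha>0$. For every Borel set $S$,
$$T(S)\le\tau(S)+\frac{\frac12\log(1+\alpha\tau(S))+C}{\alpha}.$$
If $\nu(S)\ge\frac12$ and $\tau(S)<\infty$, then also
$$T(S)\ge\tau(S)-\frac{\log(1+\alpha\tau(S))+C}{\alpha}.$$
If $\nu(S)\ge\frac12$ and $\tau(S)=\infty$, then $T(S)=\infty$.
\end{theorem}

The theorem covers all strongly log-concave targets, and needs no upper bound on $\nabla^2V$. The lower bound uses only uniform mixtures of two point masses. So the first counterexample in~\cite{WJ18b} is the worst case to leading order, for every such target. Some condition on the size of $S$ is necessary, since $T(S)=0$ when $S$ is a point.

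For example, let $\nu=\mathcal N(0,\frac1\alpha I)$ and let $S$ be the centered ball of radius $D$, with $\alpha D^2\ge2n$. Then $\tau(S)=\frac1{2\alpha}\log(\alpha D^2)+O(\frac1\alpha)$. Hence the threshold in~\cite[Theorem~2]{WJ18b} has the optimal leading term as $\alpha D^2\to\infty$.

For unrestricted inputs we do not need to assume a log-Sobolev inequality.

\begin{theorem}\label{Thm:All}
For every log-concave $\nu$,
$$c\,\tau(\R^n)\le T(\R^n)\le C\,\tau(\R^n).$$
In particular, the two times are either both finite or both infinite.
\end{theorem}

\subsection{Convexity time for warm starts}

\begin{theorem}\label{Thm:Warm}
There is a universal $\delta_0>0$ such that for every log-concave $\nu$, every $0<\delta\le\delta_0$ and every $4\le M<\infty$,
$$\frac c\lambda\le T_{\delta,M}\le\frac{C\log(M/\delta)}{\lambda},\qquad\qquad \frac c\alpha\le T_{0,M}\le\frac{\log\log M+C}{2\alpha}.$$
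\end{theorem}

Thus $T_{\delta_0,4}$ and $T_{0,4}$ determine $\lambda$ and $\alpha$ up to universal factors. Note that every density bounded by $4$ mixes in time $C/\lambda$. The convexity time $T_{0,4}$ can be much longer, because the message may be stored in a rare event far out in the tail.

To illustrate, let $V(x)=(1+\|x\|^2)^{p/2}+\text{const}$ with $p\ge1$. It is classical that $\alpha>0$ exactly when $p\ge2$, and that $\tau(\R^n)<\infty$ exactly when $p>2$. So $T_{\delta_0,4}$ is finite for all $p\ge1$, $T_{0,4}$ is finite exactly when $p\ge2$, and $T(\R^n)$ is finite exactly when $p>2$. The OU flow is the borderline case for both of the last two properties.

\subsection{A characterization of the log-Sobolev inequality}

We now drop log-concavity and assume only~\eqref{Eq:Curv}, so the target may have many modes.

\begin{theorem}\label{Thm:LSI}
Under~\eqref{Eq:Curv}, the following are equivalent:
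\begin{enumerate}
\item[(i)] $\nu$ satisfies a log-Sobolev inequality, i.e., $\alpha>0$;
\item[(ii)] $T_{0,M}<\infty$ for all $4\le M<\infty$;
\item[(iii)] $T_{0,4}<\infty$.
\end{enumerate}
Suppose these hold, and let $\kappa=1+K/\alpha$. Then $T_{0,M}\le\frac1{2\alpha}\log(C\kappa^6\log M)$ for $M\ge4$. Moreover, if $X_0$ lies within distance $D$ of the mean of $\nu$, then $I(X_0;X_t)$ is convex for
$$t\ge\frac1{2\alpha}\log\big(C\kappa^7(n+\alpha D^2)\big).$$
\end{theorem}

Condition (iii) prescribes only the sign of a second derivative, and contains no rate of convergence. Yet it implies exponential decay of relative entropy. Unlike in Theorem~\ref{Thm:Warm}, our proof of this implication gives no dimension-free bound on $\alpha$.

\section{Nonconvexity of mutual information}

We now describe the tools for the lower bounds. For two nonzero nonnegative solutions $a_t,b_t$ of $\partial_t=L$, not necessarily of mass one, define their \emph{overlap}
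$$m(t)=\int\frac{a_tb_t}{a_t+b_t}\,d\nu.$$
Up to normalization, this is the minimum mean-square error in estimating which solution produced a sample. Clearly
\begin{equation}\label{Eq:Min}
\frac12\int\min(a_t,b_t)\,d\nu\le m(t)\le\int\min(a_t,b_t)\,d\nu.
\end{equation}
We will use the fact that a nonnegative concave function $g$ on $[T,\infty)$ grows at most linearly:
\begin{equation}\label{Eq:Conc}
\frac{g(t')}{t'-T}\le\frac{g(t)}{t-T}\quad\text{for }T<t\le t',\qquad\text{and}\qquad g'(t)\le\frac{g(t)}{t-T}\quad\text{for a.e. }t>T.
\end{equation}

\subsection{Mixture of two point masses}

Let $X_0$ be uniform on two distinct points $x,y$, and let $\cE(t)=\log2-I(X_0;X_t)$ be the conditional entropy of $X_0$ given $X_t$. It is concave wherever mutual information is convex.

\begin{lemma}\label{Lem:Two}
The overlap of $p_t^x$ and $p_t^y$ satisfies $m(t)\le\cE(t)\le\sqrt{2m(t)}$.
\end{lemma}

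\subsection{Mixture of two warm starts}

For warm starts, a weakly encoded bit shows that the overlap itself must be concave. One of the two solutions may have arbitrarily small mass.

\begin{lemma}\label{Lem:Bit}
Let $T>T_{\delta,4}$. Suppose $a_0,b_0\ge0$ satisfy $2\delta\le a_0+b_0\le1$ and $\int(a_0+b_0)\,d\nu\ge\frac12$. Then $m$ is concave on $[T,\infty)$. In particular, $m(t)\le\frac tT\,m(2T)$ for $t\ge2T$.
\end{lemma}

\subsection{Growth of a small overlap}

In the other direction, a very small overlap between two concentrated solutions grows too fast to satisfy~\eqref{Eq:Conc}.

\begin{lemma}\label{Lem:Grow}
Let $a_t,b_t$ start from point masses or from bounded functions, and have masses at least $\mu>0$. Suppose the probability measures proportional to $a_t\nu$ and $b_t\nu$ both satisfy $\Ent(\varphi^2)\le A(t)\,\E\|\nabla\varphi\|^2$. Then $m$ is nondecreasing and locally absolutely continuous on $(0,\infty)$, and for a.e.\ $t$,
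$$m'(t)\ge\frac{2m(t)}{A(t)}\Big(\log\frac\mu{m(t)}-2\Big).$$
\end{lemma}

\section{Discussion and future work}

For log-concave targets, we have shown that the convexity time of mutual information recovers the mixing time, the log-Sobolev constant or the spectral gap, depending on the class of inputs. Under a lower bound on the Hessian alone, its finiteness for warm starts characterizes the log-Sobolev inequality.

Several questions remain. We do not know whether the logarithm in the error term of Theorem~\ref{Thm:Mix} is necessary. We also do not know whether $T(S)\le C\tau(S)$ for bounded $S$ when $\nu$ is log-concave with $\alpha=0$. Theorem~\ref{Thm:Warm} does not rule this out, since warm starts may be unbounded. Finally, it would be interesting to find a dimension-free form of the implication (iii)$\Rightarrow$(i) in Theorem~\ref{Thm:LSI}, and analogues of our results for Markov chains.

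\appendix

\subsection{Known results for the Fokker-Planck flow}

We use the following facts, which hold under~\eqref{Eq:Curv}. Let $\sigma(t)=\frac{1-e^{-2Kt}}{2K}$, with $\sigma(t)=t$ if $K=0$.

\smallskip\noindent\textbf{(F1) Local inequalities}~\cite[Chs.~3 and~5]{BGL14},~\cite[Prop.~1.1]{MRW24}. We have $\|\nabla P_t\varphi\|\le e^{Kt}P_t\|\nabla\varphi\|$. If the law of $X_0$ satisfies $\Ent(\varphi^2)\le A\,\E\|\nabla\varphi\|^2$, then the law of $X_t$ satisfies this with constant $e^{2Kt}(A+4t)$. For a deterministic start we can take $A=0$, and Herbst's argument gives, for $1$-Lipschitz $\varphi$ and $r\ge0$,
$$\PP\big(\varphi(X_t)-\E\varphi(X_t)\ge r\big)\le\exp\Big(-\frac{r^2}{4te^{2Kt}}\Big).$$

\smallskip\noindent\textbf{(F2) Reverse local log-Sobolev inequality}~\cite[\S5.5]{BGL14}. For bounded $\varphi\ge0$ that is not a.e.\ zero,
$$\sigma(t)\,\|\nabla\log P_t\varphi\|^2\le\frac{P_t(\varphi\log\varphi)}{P_t\varphi}-\log P_t\varphi.$$
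If $\varphi\le1$, it follows that $\sqrt{\log(1/P_t\varphi)}$ is Lipschitz with constant $1/(2\sqrt{\sigma(t)})$.

\smallskip\noindent\textbf{(F3) Harnack inequality}~\cite{Wang97},~\cite[\S5.6]{BGL14}. We have $(P_t\varphi(x))^2\,e^{-\|x-y\|^2/(2\sigma(t))}\le P_t(\varphi^2)(y)$. Integrating over $y\sim\nu$, and using Jensen's inequality and duality, gives
$$\log\int(p_t^x)^2d\nu\le\frac1{2\sigma(t)}\int\|x-y\|^2d\nu(y).$$
In particular, if $\lambda>0$ then $\tau(S)<\infty$ for bounded $S$.

\smallskip\noindent\textbf{(F4) Hypercontractivity and its reverse form}~\cite[\S5.2]{BGL14},~\cite{BGL01}. Suppose $e^{2\alpha t}\ge\frac{q-1}{p-1}$. If $1<p<q$, then $\|P_t\varphi\|_{L^q(\nu)}\le\|\varphi\|_{L^p(\nu)}$. If $q<p<1$ and $\varphi>0$, then $\|P_t\varphi\|_{L^q(\nu)}\ge\|\varphi\|_{L^p(\nu)}$. Also, $\KL(u_t\,\|\,1)\le e^{-2\alpha t}\,\KL(u_0\,\|\,1)$ for all $t\ge0$.

\smallskip\noindent\textbf{(F5) Stationary increments.} Let $X_0\sim\nu$, let $\varphi$ be bounded and $1$-Lipschitz, and let $Y_t=\varphi(X_t)-\varphi(X_0)$. By reversibility $Y_t$ is symmetric. The estimate $\|e^{-\theta\varphi}P_te^{\theta\varphi}\|_{L^2\to L^2}\le e^{\theta^2t}$ of Davies~\cite{Dav89} gives $\E e^{\theta Y_t}\le e^{\theta^2t}$, and hence
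$$\PP(Y_t\ge r)\le e^{-r^2/(4t)}\qquad(r\ge0).$$
Moreover, $\E Y_t^2=2\int\varphi\,(\varphi-P_t\varphi)\,d\nu$. By the spectral theorem, $\E Y_t^2/t$ is nonincreasing and at most $2$, and $\E Y_t^2\ge2(1-e^{-\lambda t})\Var_\nu(\varphi)$.

\smallskip\noindent\textbf{(F6) Milman's theorems.} Let $\nu$ be log-concave, and let $\varphi$ range over bounded $1$-Lipschitz functions. Then $1/\lambda\le C\sup_\varphi\Var_\nu(\varphi)<\infty$~\cite{Mil09}. If $\nu(\varphi\ge r)\le Be^{-r^2/s}$ for all $r>0$ and all such $\varphi$ with median $0$, then $1/\alpha\le C_Bs$, where $C_B$ depends only on $B$. This is~\cite[Theorem~1.1]{Mil10}, combined with the fact that Gaussian isoperimetry implies the log-Sobolev inequality~\cite{Led04}.

\subsection{Proof of Lemma~\ref{Lem:Crit}}

We omit the time index. Let $\kappa=1+K/\gamma$ and
$$h=\log\frac uv,\qquad\zeta=\nabla\log u,\qquad\eta=\nabla\log v,\qquad\xi=\nabla h=\zeta-\eta,\qquad\Lambda=Lh+\zeta\cdot\xi.$$
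Write $\langle g\rangle=\int gu\,d\nu$, and write $\|\cdot\|_u$ for the norm of $L^2(u\nu)$, with the Hilbert-Schmidt norm on matrices. Set
$$F=\|\xi\|_u^2,\qquad N=\|\Lambda\|_u,\qquad Q=\|\nabla^2h\|_u,\qquad U=\|\sqrt\omega\,\xi\|_u.$$

\emph{Regularity.} The functions $u,v$ are bounded above and away from zero. We have $Lu=P_tLu_0$ with $Lu_0\in C_c^\infty$. So by (F1), the functions $u,Lu,v,Lv$ and their gradients are bounded, locally uniformly in time. Bochner's formula gives $\int\|\nabla^2\varphi\|_\HS^2\,d\nu\le\int((L\varphi)^2+K\|\nabla\varphi\|^2)\,d\nu$ on $C_c^\infty$, which is a core for $L$. Hence $\nabla^2u$, $\nabla^2v$ and $\nabla^2h$ lie in $L^2(\nu)$. These bounds justify differentiation under the integral below. They also justify each integration by parts, using cutoffs whose gradients tend to zero uniformly.

\emph{Step 1: the derivatives.} Integration by parts reads $\langle\xi\cdot\nabla g\rangle=-\langle g\Lambda\rangle$. We have
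$$\partial_th=Lh+\|\zeta\|^2-\|\eta\|^2=\Lambda+\eta\cdot\xi.$$
Therefore $\sD'=\int hLu\,d\nu+\langle\partial_th\rangle=-\langle\zeta\cdot\xi\rangle+\langle\eta\cdot\xi\rangle=-F$. Next, $F'=\int\|\xi\|^2Lu\,d\nu+2\langle\xi\cdot\nabla\partial_th\rangle$, so
\begin{equation}\label{Eq:Second}
\tfrac12\sD''=\langle\zeta^\top\nabla^2h\,\xi\rangle+\langle\Lambda(\Lambda+\eta\cdot\xi)\rangle\ge N^2-NU-QU.
\end{equation}
The identity here is an integrated form of~\cite[Lemma~2]{Wib25}. Now integrate Bochner's inequality $\|\nabla^2h\|_\HS^2-K\|\xi\|^2\le\frac12L\|\xi\|^2-\xi\cdot\nabla Lh$ against $u\nu$. This gives
$$Q^2-KF\le-\langle\zeta^\top\nabla^2h\,\xi\rangle+\langle\Lambda(\Lambda-\zeta\cdot\xi)\rangle\le QU+N^2+NU.$$
Equivalently, $(Q-U/2)^2\le KF+(N+U/2)^2$. Hence
\begin{equation}\label{Eq:Q}
Q\le\sqrt{KF}+N+U.
\end{equation}

\emph{Step 2: from $\nu$ to $u\nu$.} For $\varphi\in H^1(\nu)$ let $\psi=\varphi\sqrt u$. Then
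\begin{equation}\label{Eq:Psi}
\|\nabla\psi\|_{L^2(\nu)}\le\|\nabla\varphi\|_u+\tfrac12\|\sqrt\omega\,\varphi\|_u.
\end{equation}
Insert this into the square root of~\eqref{Eq:Form} and absorb the last term. We get
\begin{equation}\label{Eq:FormU}
\|\sqrt\omega\,\varphi\|_u\le2\varepsilon\big(\|\nabla\varphi\|_u+\sqrt\gamma\,\|\varphi\|_u\big).
\end{equation}
If $\int\psi\,d\nu=0$, then $\sqrt\gamma\,\|\varphi\|_u\le\|\nabla\psi\|_{L^2(\nu)}$ because $\gamma\le\lambda$. Together with~\eqref{Eq:Psi} and~\eqref{Eq:FormU}, this yields $\sqrt\gamma\,\|\varphi\|_u\le2\|\nabla\varphi\|_u$. Take $\varphi=h-h_*$, with the constant $h_*$ chosen so that $\int\psi\,d\nu=0$. Since $F=-\langle(h-h_*)\Lambda\rangle$, we obtain
\begin{equation}\label{Eq:F}
\sqrt{\gamma F}\le2N.
\end{equation}

\emph{Step 3: absorbing the errors.} Apply~\eqref{Eq:FormU} to $\varphi=\|\xi\|$, whose gradient is bounded by $\|\nabla^2h\|_\HS$. By~\eqref{Eq:Q} and~\eqref{Eq:F},
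$$U\le2\varepsilon\big(Q+\sqrt{\gamma F}\big)\le2\varepsilon\big(U+(3+2\sqrt{K/\gamma})N\big)\le2\varepsilon\big(U+4\sqrt\kappa\,N\big).$$
Since $\varepsilon=\frac1{100\kappa}$, this gives $U\le N/(12\sqrt\kappa)$. Then~\eqref{Eq:Q} and~\eqref{Eq:F} give $Q\le U+(1+2\sqrt{K/\gamma})N\le3\sqrt\kappa\,N$. Finally, by~\eqref{Eq:Second} and~\eqref{Eq:F},
$$\sD''\ge2\big(1-\tfrac1{12}-\tfrac14\big)N^2=\tfrac43N^2\ge\tfrac\gamma3F.$$

\subsection{Proof of Lemma~\ref{Lem:Burn}}

We derive~\eqref{Eq:Form} from exponential integrability of $\omega$, in the spirit of the perturbation theory of Aida and Shigekawa~\cite{AS94}. Assume first that $u_0,v_0$ are regular. Let
$$r=160000\,\kappa^3,\qquad q=2(1+r),\qquad\theta=\frac1{qR},\qquad s=\frac1{2\alpha\kappa}.$$

The function $p\mapsto\log\int u_0^p\,d\nu$ is convex, vanishes at $1$, and is at most $1$ at $1+1/R$. So it is at most $1/q$ at $1+\theta$, and at least $-1/q$ at $1-\theta$. By (F4),
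\begin{equation}\label{Eq:Mom}
\int u_t^q\,d\nu\le e\quad\text{and}\quad\int u_t^{-q}\,d\nu\le e^2\qquad\text{whenever }e^{2\alpha t}\ge q(q+1)R.
\end{equation}
Fix such a $t$. By (F2), and Jensen's inequality for the transition kernel reweighted by $u_t$,
$$\exp\big(r\sigma(s)\|\nabla\log u_{t+s}\|^2\big)\le\frac{P_s(u_t^{1+r})}{u_{t+s}^{1+r}}.$$
By Cauchy-Schwarz and~\eqref{Eq:Mom}, the right side has $\nu$-integral at most $e^2$. The same holds for $v$. Since $2Ks\le1$, we have $\sigma(s)\ge s/2$. Another use of Cauchy-Schwarz gives $\int e^{\beta\omega}d\nu\le e^2$ at time $t+s$, where $\beta=r/(8\alpha\kappa)$. The variational formula for entropy and the log-Sobolev inequality now give
$$\beta\int\omega\psi^2d\nu\le\Ent_\nu(\psi^2)+2\int\psi^2d\nu\le\frac2\alpha\int\big(\|\nabla\psi\|^2+\alpha\psi^2\big)d\nu.$$
Since $\frac2{\alpha\beta}=(100\kappa)^{-2}$, this is~\eqref{Eq:Form} with $\gamma=\alpha$. By Lemma~\ref{Lem:Crit}, $\sD$ is convex after the time
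$$t_*=s+\frac1{2\alpha}\log\big(q(q+1)R\big)\le\frac1{2\alpha}\log(C\kappa^6R).$$

Any $R$-moderate density is a limit in $L^{1+1/R}(\nu)$ of regular $R$-moderate densities: first mix it with the constant $1$ to make the defining inequality strict, then approximate. Let $u_0^k\to u_0$ and $v_0^k\to v_0$ be such sequences, and let $t\ge t_*$. By (F4), $u_t^k\to u_t$ and $v_t^k\to v_t$ in $L^2(\nu)$. Their logarithms converge in measure and are bounded in $L^4(\nu)$ by~\eqref{Eq:Mom}, so they also converge in $L^2(\nu)$. Thus $\KL(u_t^k\,\|\,v_t^k)\to\KL(u_t\,\|\,v_t)<\infty$, and convexity passes to the limit.

For the last claim, the density of $X_0$ is a mixture of $R$-moderate densities, so we can apply~\eqref{Eq:Avg}. Mutual information is finite because $I(Z;X_t)\le\E[\KL(u_0^Z\,\|\,1)]\le R$.

\subsection{Proof of Lemma~\ref{Lem:Overlap}}

Let $X_0=x$ and $N=1+t/s$. We claim that for every Borel set $A$,
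\begin{equation}\label{Eq:Small}
\PP(X_{t+s}\in A)\le2e^{2\ell}\,\nu(A)^{1/(32N)}.
\end{equation}
Write $\nu(A)=e^{-H}$. We may assume $64\ell N\le H<\infty$, since the claim is trivial otherwise. Let $g=\sqrt{\log(1/P_s\one_A)}$ and $g_0=\sqrt{H/2}$. By (F1) and (F2), each of the two events $\pm(g(X_t)-\E g(X_t))\ge r$ has probability at most $e^{-r^2/N}$.

By Markov's inequality, $\nu(g<g_0)=\nu(P_s\one_A>e^{-H/2})\le e^{-H/2}$. So the hypothesis gives
$$\PP(g(X_t)\ge g_0)\ge e^{-\ell}-e^{-H/2}\ge e^{-2\ell}.$$
Hence $\E g(X_t)\ge g_0-\sqrt{2\ell N}\ge\frac34g_0$, and therefore $\PP(g(X_t)\le g_0/4)\le e^{-H/(8N)}$. It follows that
$$\PP(X_{t+s}\in A)=\E e^{-g(X_t)^2}\le e^{-H/32}+e^{-H/(8N)},$$
which proves~\eqref{Eq:Small}.

Let $p=p_{t+s}^x$ and $\theta=1/(64N)$. The set $\{p>e^y\}$ has $\nu$-measure at most $e^{-y}$. So by~\eqref{Eq:Small},
$$\int p^{1+\theta}d\nu=\E\big[p(X_{t+s})^\theta\big]\le1+\int_0^\infty\theta e^{\theta y}\cdot2e^{2\ell-2\theta y}\,dy=1+2e^{2\ell}\le e^{3\ell}.$$
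By Jensen's inequality, $\int p^{1+\theta/(3\ell)}d\nu\le e$. This is the claim, since $3\ell/\theta=192\ell N$.

\subsection{Proofs of Lemmas~\ref{Lem:Two},~\ref{Lem:Bit} and~\ref{Lem:Grow}}

We omit the time index and write $f=a/(a+b)$.

\begin{proof}[Proof of Lemma~\ref{Lem:Two}]
Here $f(X_t)$ is the posterior probability of $X_0=x$, and $X_t$ has density $(a+b)/2$. So $\E[f(1-f)]=m/2$ and $\cE=\E[h_2(f)]$, where $h_2$ is the binary entropy. The bounds $1-p\le\log\frac1p\le\sqrt{(1-p)/p}$ give
$$2f(1-f)\le h_2(f)\le2\sqrt{f(1-f)}.$$
Take expectations, and use Jensen's inequality on the right.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Bit}]
Let $z=\int(a_0+b_0)\,d\nu\in[\frac12,1]$ and $p=z^{-1}\int a_0\,d\nu$. Define
$$v_0=\frac{a_0+b_0}z,\qquad w_0=\frac{a_0}z-pv_0.$$
Then $2\delta\le v_0\le2$, $|w_0|\le v_0$ and $\int w_0\,d\nu=0$. Let $Z$ be a uniform sign, and let $X_0$ have conditional density $v_0+\epsilon Zw_0$, where $0<\epsilon\le\frac12$. These densities take values in $[\delta,4]$, so $I(Z;X_t)$ is convex on $[T,\infty)$. Since $|w_t|\le v_t$, a uniform Taylor expansion gives
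$$\lim_{\epsilon\to0}\frac{2I(Z;X_t)}{\epsilon^2}=\int\frac{w_t^2}{v_t}\,d\nu=p(1-p)-\frac{m(t)}z.$$
So $m$ is concave on $[T,\infty)$. The last claim follows from~\eqref{Eq:Conc}. (If $a_0$ or $b_0$ vanishes, then $m=0$ and there is nothing to prove.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Grow}]
A direct calculation gives $(\partial_t-L)\frac{ab}{a+b}=2(a+b)\|\nabla f\|^2$. The gradient of $\frac{ab}{a+b}$ is at most $\|\nabla a\|+\|\nabla b\|$. This is bounded in $L^2(\nu)$ locally uniformly in $t>0$, because $a_t,b_t\in L^2(\nu)$ for all $t>0$. Integrate against cutoffs in space, then integrate in time and remove the cutoffs by monotone convergence. We find that $m$ is locally absolutely continuous, with
$$m'=2\int(a+b)\|\nabla f\|^2d\nu\ge0\quad\text{a.e.}$$

Let $m_1=\int f^2b\,d\nu$ and $m_2=\int(1-f)^2a\,d\nu$. Then
$$m_1+m_2=\int fb\,d\nu=\int(1-f)a\,d\nu=m.$$
Apply the log-Sobolev inequality for $b\nu$ to $f$, and the one for $a\nu$ to $1-f$. Using $y^2\log y^2\ge-y$ for $y\ge0$, and $m_1,m_2\le m$, we get
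$$m_1\log\frac\mu m-m\le A\int\|\nabla f\|^2b\,d\nu,\qquad m_2\log\frac\mu m-m\le A\int\|\nabla f\|^2a\,d\nu.$$
The sum of these two inequalities is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Mix}}

\emph{Upper bound.} Let $t>\tau(S)$. For $x\in S$ we have $\int\min(p_t^x,1)\,d\nu\ge\frac34$. By Lemma~\ref{Lem:Overlap} with $\ell=1$ and $s=1/\alpha$, the density $p^x_{t+1/\alpha}$ is $192(1+\alpha t)$-moderate. Apply Lemma~\ref{Lem:Burn} from time $t+1/\alpha$, with $Z=X_0$ and $\kappa=1$. Then let $t\downarrow\tau(S)$.

\emph{Lower bound.} We prove it under the weaker assumption $\nu(S)\ge\frac13$. Suppose $\tau=\tau(S)<\infty$, and let $N=1+\alpha\tau$. We may assume $T(S)<\tau$. Take $T\in(T(S),\tau)$, and set $t=T+1/\alpha$ and $t'=\tau+1/\alpha$.

Let $x,y\in S$ be distinct. At time $t'$ their laws are within total variation distance $\frac12$ of each other. So $\cE(t')\ge m(t')\ge\frac14$ by Lemma~\ref{Lem:Two} and~\eqref{Eq:Min}. Since $\cE$ is concave on $[T,\infty)$, \eqref{Eq:Conc} gives $\cE(t)\ge1/(4N)$. Using Lemma~\ref{Lem:Two} and~\eqref{Eq:Min} again,
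$$\int\min(p_t^x,p_t^y)\,d\nu\ge\frac{\cE(t)^2}2\ge\frac1{32N^2}.$$
Since $\int p_t^y\,d\nu(y)=1$, we have $\int_S\min(p_t^x,p_t^y)\,d\nu(y)\le\min(p_t^x,1)$ pointwise. Therefore
$$\int\min(p_t^x,1)\,d\nu\ge\frac1{96N^2}\qquad\text{for all }x\in S.$$
By Lemma~\ref{Lem:Overlap}, $p^x_{t+1/\alpha}$ is $R$-moderate with $R\le384N\log(96N^2)\le CN^2$. By (F4) and Pinsker's inequality, it is within total variation distance $\frac14$ of $\nu$ after a further time $\frac1{2\alpha}\log(8R)$. Hence $\tau\le T+(\log N+C)/\alpha$. Now let $T\downarrow T(S)$.

Finally, suppose $\nu(S)\ge\frac12$ and $\tau(S)=\infty$. The sets $S_k=\{x\in S:\|x\|\le k\}$ have measure at least $\frac13$ for large $k$. Their mixing times are finite by (F3), and tend to infinity. The bound just proved gives $T(S)\ge T(S_k)\to\infty$.

\subsection{Proof of Theorem~\ref{Thm:All}}

Write $\tau=\tau(\R^n)$.

\emph{Upper bound.} Suppose $\tau<\infty$ and let $t>\tau$. Let $\varphi$ be bounded and $1$-Lipschitz with median $0$. From every starting point, $\varphi(X_t)\le0$ with probability at least $\frac14$. So by (F5),
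$$\tfrac14\,\nu(\varphi\ge r)\le\PP(Y_t\le-r)\le e^{-r^2/(4t)}.$$
By (F6), $1/\alpha\le C\tau$. Theorem~\ref{Thm:Mix} then gives $T(\R^n)\le\frac32\tau+C/\alpha\le C\tau$.

\emph{Lower bound.} Let $T>T(\R^n)$ be finite, and let $m$ be the overlap of $p_t^x$ and $p_t^y$ for some $x\ne y$. By (F1), Lemma~\ref{Lem:Grow} applies with $A(t)=4t$ and $\mu=1$. It says that $\sqrt t\,(\log\frac1{m(t)}-2)$ is nonincreasing. Combining this with Lemma~\ref{Lem:Two} and~\eqref{Eq:Conc},
$$e^{-3/2}\,m(2T)^{1/4}\le m(32T)\le\cE(32T)\le31\,\cE(2T)\le31\sqrt{2m(2T)}.$$
Since $m(2T)>0$, it follows that $m(2T)\ge c$. So any two transition laws at time $2T$ are within total variation distance $1-c$. The supremum of this distance over pairs of starting points is submultiplicative in time, so $\tau\le CT$.

\subsection{Proof of Theorem~\ref{Thm:Warm}}

\emph{Upper bounds.} A density bounded by $M\ge4$ is $(\log M)$-moderate. So Lemma~\ref{Lem:Burn} gives the bound on $T_{0,M}$.

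For regular densities with values in $[\delta/2,2M]$, (F2) gives $\omega\le\frac2t\log(4M/\delta)$ everywhere. Hence~\eqref{Eq:Form} holds with $\gamma=\lambda$ for $t\ge C\log(M/\delta)/\lambda$. Every density with values in $[\delta,M]$ is an $L^2(\nu)$ limit of such densities, and $\KL(u_t\,\|\,v_t)$ converges by bounded convergence. The bound on $T_{\delta,M}$ follows from Lemma~\ref{Lem:Crit} and~\eqref{Eq:Avg}.

\emph{Lower bound by the spectral gap.} Let $k\ge2$ be a large universal constant with $8e^{-k^2/8}\le\frac1{2k^3}$, and set $\delta_0=\frac1{8k^3}$. By monotonicity it suffices to treat $T_{\delta_0,4}$. Let $T>T_{\delta_0,4}$, and put
$$d=k\sqrt T,\qquad t=k^4T.$$
Let $\varphi$ be bounded and $1$-Lipschitz, and use the notation of (F5). We cut a gap around each level set of $\varphi$. For $r\in\R$, let $g_r=2\delta_0$ on $\{|\varphi-r|<d\}$ and $g_r=1$ elsewhere. Let $m_r$ be the overlap of the solutions that start from
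$$a_0=g_r\one_{\{\varphi<r\}},\qquad b_0=g_r\one_{\{\varphi\ge r\}}.$$

By~\eqref{Eq:Min}, $m_r(2T)\le\int_{\{\varphi\ge r\}}a_{2T}\,d\nu+\int_{\{\varphi<r\}}b_{2T}\,d\nu$. This is the expectation of $g_r(X_0)$ on the event that $r$ separates $\varphi(X_0)$ from $\varphi(X_{2T})$. Integrating over $r$ and using (F5),
\begin{align*}
\int m_r(2T)\,dr&\le2\delta_0\,\E|Y_{2T}|+\E(|Y_{2T}|-d)_+\\
&\le4\delta_0\sqrt T+2\int_d^\infty e^{-y^2/(8T)}dy\le\big(4\delta_0+8e^{-k^2/8}\big)\sqrt T\le k^{-3}\sqrt T.
\end{align*}
Lemma~\ref{Lem:Bit} applies to $m_r$ unless $\nu(|\varphi-r|<d)>\frac12$. Since $\int\nu(|\varphi-r|<d)\,dr=2d$, the exceptional values of $r$ have Lebesgue measure at most $4d$. For them we use $m_r\le1$. Thus
$$\int m_r(t)\,dr\le4d+k^4\cdot k^{-3}\sqrt T=5d.$$
On the other hand $a_t+b_t\le1$, so
$$m_r(t)\ge\int a_tb_t\,d\nu=\int a_0\,P_{2t}b_0\,d\nu\ge\PP\big(\varphi(X_0)\le r-d,\ \varphi(X_{2t})\ge r+d\big).$$
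Integrating over $r$ gives $\E(Y_{2t}-2d)_+\le5d$. By symmetry, $\E|Y_{2t}|\le14d=14\sqrt t/k$. Also $\E Y_{2t}^4\le Ct^2$ by (F5). By H\"older's inequality,
$$\E Y_{2t}^2\le(\E|Y_{2t}|)^{2/3}(\E Y_{2t}^4)^{1/3}\le Ck^{-2/3}\,t,$$
where $C$ does not depend on $k$.

Suppose that $1/\lambda\ge2t$. Then (F5) gives
$$\Var_\nu(\varphi)\le\E Y_{1/\lambda}^2\le\frac{\E Y_{2t}^2}{2t\lambda}\le\frac{Ck^{-2/3}}\lambda$$
for every such $\varphi$. This contradicts (F6) once $k$ is a large enough universal constant. Hence $1/\lambda<2k^4T$.

\emph{Lower bound by the log-Sobolev constant.} Let $T>T_{0,4}$ be finite. Since $T_{0,4}\ge T_{\delta_0,4}$, we already know that $1/\lambda\le CT$. Let $\varphi$ be bounded and $1$-Lipschitz with median $0$. Let $r>0$ be such that $p=\nu(\varphi\ge r)>0$, and note that $p\le\frac12$. Take $a_0=\one_{\{\varphi\ge r\}}$ and $b_0=\one_{\{\varphi\le0\}}$. By~\eqref{Eq:Min} and (F5),
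$$m(2T)\le\int_{\{\varphi<r/2\}}a_{2T}\,d\nu+\int_{\{\varphi\ge r/2\}}b_{2T}\,d\nu\le2e^{-r^2/(32T)}.$$
At time $t=2T+\frac1\lambda\log\frac1p\le CT/p$, the spectral gap gives
$$m(t)\ge\int a_0\,P_{2t}b_0\,d\nu\ge\frac p2-\frac{\sqrt p}2\,e^{-2\lambda t}\ge\frac p4.$$
By Lemma~\ref{Lem:Bit}, $p\le\frac Cp\,e^{-r^2/(32T)}$. That is, $\nu(\varphi\ge r)\le Ce^{-r^2/(64T)}$. Now (F6) gives $1/\alpha\le CT$.

\subsection{Proof of Theorem~\ref{Thm:LSI}}

\emph{(i)$\Rightarrow$(ii), and the thresholds.} The bound on $T_{0,M}$ is Lemma~\ref{Lem:Burn} with $R=\log M$. Next, let $s=1/(2\alpha\kappa)$, so that $\sigma(s)\ge s/2$. If $x$ is within distance $D$ of the mean of $\nu$, then $\int\|x-y\|^2d\nu(y)\le D^2+n/\alpha$, since $\lambda\ge\alpha$. By (F3),
$$\log\int(p_s^x)^2d\nu\le R:=2\kappa(n+\alpha D^2).$$
By Jensen's inequality $p_s^x$ is $R$-moderate. Apply Lemma~\ref{Lem:Burn} from time $s$, with $Z=X_0$.

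The implication (ii)$\Rightarrow$(iii) is trivial.

\emph{(iii)$\Rightarrow$(i).} Fix $T>T_{0,4}$ and a centered ball $G$ with $\nu(G)\ge\frac12$. For $z\in\R^n$, let $B$ be the unit ball around $z$, and let $\lambda_z$ be the first Dirichlet eigenvalue of $-L$ on $B$. \emph{In the rest of the proof, $c$ and $C$ may depend on $\nu$, $G$ and $T$, but not on $z$.} The main task is to show that
\begin{equation}\label{Eq:Eig}
\|z\|^2\le C(1+\lambda_z).
\end{equation}
This is trivial if $B$ meets $G$, so assume they are disjoint.

\emph{Step 1: the overlap is large.} Take $a_0=\one_B$ and $b_0=\one_G$. The potential $V(x)+\frac{K+1}2\|x-z\|^2$ is $1$-strongly convex, and on the convex set $B$ it differs from $V$ by at most $\frac{K+1}2$. By the Bakry-\'Emery and Holley-Stroock criteria~\cite{BGL14}, $\nu$ conditioned on $B$ satisfies a log-Sobolev inequality with a constant independent of $z$. The same argument applies to $G$. So by (F1), Lemma~\ref{Lem:Grow} holds on $[2T,3T]$ with $A(t)\le C$ and $\mu=\nu(B)$.

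By Lemma~\ref{Lem:Bit} and~\eqref{Eq:Conc}, $m'\le m/T$ a.e.\ on this interval. Comparing the two bounds on $m'$ gives $\log(\nu(B)/m)\le C$. From now on fix $t=3T$, so that $m(t)\ge c\,\nu(B)$.

Let $Y$ have density $a_t/\nu(B)$. This is the law of $X_t$ when $X_0$ is drawn from $\nu$ conditioned on $B$. We have shown that $\E\big[\frac{b_t}{a_t+b_t}(Y)\big]\ge c$. Hence, with a smaller constant,
\begin{equation}\label{Eq:Event}
\PP\big(b_t(Y)\ge c\,a_t(Y)\big)\ge c.
\end{equation}

\emph{Step 2: proof of~\eqref{Eq:Eig}.} Let $r=\sqrt{1+\lambda_z}$. Let $\phi\ge0$ be the first Dirichlet eigenfunction on $B$, extended by zero and normalized to have maximum $1$, attained at $y_0\in B$. Since $P_t$ dominates the semigroup killed on leaving $B$,
$$a_t(y_0)\ge P_t\phi(y_0)\ge e^{-\lambda_zt}.$$
The concentration bound in (F1), applied to $-\dist(\cdot,A)$, shows that for every set $A$ of positive measure,
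\begin{equation}\label{Eq:Dist}
\E\big[\dist(X_t,A)\mid X_0=y_0\big]\le C\sqrt{\log\big(1/P_t\one_A(y_0)\big)}.
\end{equation}
For $A=B$ the right side is at most $Cr$. The function $P_t\dist(\cdot,B)$ is $e^{Kt}$-Lipschitz, so also $\E[\dist(Y,B)]\le Cr$. By Markov's inequality and~\eqref{Eq:Event}, there is a point $y$ with
$$\|y-y_0\|\le Cr\qquad\text{and}\qquad b_t(y)\ge c\,a_t(y).$$
By (F2), both $\sqrt{\log(1/a_t)}$ and $\sqrt{\log(1/b_t)}$ are $C$-Lipschitz. So we obtain in turn
$$a_t(y)\ge e^{-Cr^2},\qquad b_t(y)\ge e^{-Cr^2},\qquad b_t(y_0)\ge e^{-Cr^2}.$$
Thus the right side of~\eqref{Eq:Dist} is at most $Cr$ for $A=G$ as well. Since $\dist(B,G)\le\dist(X_t,B)+\dist(X_t,G)$, we conclude that $\dist(B,G)\le Cr$. This proves~\eqref{Eq:Eig}.

\emph{Step 3: the log-Sobolev inequality.} Choose smooth functions $\chi_j$, each compactly supported in an open unit ball, with $\sum_j\chi_j^2=1$ and $\sum_j\|\nabla\chi_j\|^2\le C$. For $\psi\in C_c^\infty$ we have
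$$\sum_j\|\nabla(\chi_j\psi)\|^2=\|\nabla\psi\|^2+\psi^2\sum_j\|\nabla\chi_j\|^2.$$
Apply~\eqref{Eq:Eig} and the variational definition of $\lambda_z$ to each $\chi_j\psi$, and sum over $j$. This gives
\begin{equation}\label{Eq:Weight}
\int\|x\|^2\psi^2\,d\nu\le C\int\big(\|\nabla\psi\|^2+\psi^2\big)\,d\nu,
\end{equation}
which extends to $H^1(\nu)$ by density. We finish as in Cattiaux, Guillin and Wu~\cite{CGW10}. Taking $\psi=1$ shows that $\nu$ has a finite second moment. If $\int\psi^2d\nu=1$, then~\eqref{Eq:Weight} bounds the quadratic Wasserstein distance $\mathcal W$ between $\psi^2\nu$ and $\nu$ by $\mathcal W^2\le C(1+\int\|\nabla\psi\|^2d\nu)$. The HWI inequality~\cite{OV00} then gives
$$\Ent_\nu(\psi^2)\le2\,\mathcal W\,\|\nabla\psi\|_{L^2(\nu)}+\frac K2\,\mathcal W^2\le C\int\|\nabla\psi\|^2d\nu+C.$$
This is a defective log-Sobolev inequality. By~\eqref{Eq:Weight} and Rellich's theorem, $H^1(\nu)$ embeds compactly into $L^2(\nu)$. Since only constants have zero gradient, it follows that $\lambda>0$. A defective log-Sobolev inequality and a spectral gap together imply $\alpha>0$~\cite[Prop.~5.1.3]{BGL14}. \hfill$\square$

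\end{document}
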